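\documentclass[journal,a4paper,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\def\cE{{\mathcal E}}
\def\cF{{\mathcal F}}
\def\cH{{\mathcal H}}
\def\cJ{{\mathcal J}}
\def\cW{{\mathcal W}}
\def\cX{{\mathcal X}}
\def\tO{\tilde O}
\def\E{{\mathbb E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Lim}{Lim}

\begin{document}
\title{Outage Exponents for the Optical MIMO Channel with Mode-Dependent Loss or Backscattering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The eigenvalue density of a strongly coupled $N$-mode fiber is known to obey a large deviation principle at speed $N^2$ when the fiber is a single unitary segment. We extend this result in two ways. First, for $K$ independent Haar couplings separated by arbitrary passive elements, we prove upper and lower large deviation bounds at every finite $N$. They match up to $O(KN^{-1/17})$, in the exponent and in the location of the event, uniformly over the elements. The outage exponent is strictly convex between the least possible rate and the ergodic rate. Second, we treat fibers made of many weak, Haar-coupled segments of bounded total strength. The segments have either mode-dependent loss with compensated mean, or lossless time-reversal symmetric backscattering. In both cases the large deviations are governed by the same explicit Coulomb gas energy, however slowly the number of segments diverges. This gives the outage exponent at every rate when all modes are used. For backscattering it also gives the exponent, at all but countably many rates, when only a fraction of the modes is used.
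\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{pace-division} multiplexing raises the throughput of an optical link by sending several streams through the modes or cores of one fiber. The modes mix at random and the transmitter cannot track the mixing. The link must therefore be dimensioned by the lower tail of its mutual information \cite{WF}.

For a lossless fiber with strong mixing, the channel is a corner of a Haar unitary matrix \cite{DFS}. Karadimitrakis, Moustakas and Vivo \cite[Theorem 1]{KMV} showed that its outage probability decays exponentially in the square of the number of modes. The exponent is a constrained minimum of a convex Coulomb gas energy. They assume a single segment, no mode-dependent loss and no backscattering. These assumptions produce the Jacobi eigenvalue density on which their analysis rests.

More is known within that model. Hiai and Petz \cite{HP2} proved a large deviation principle (LDP) for two random projections. Borot and Guionnet \cite{BG} expanded one-cut Coulomb gas integrals to all orders away from phase transitions. Unequal powers and finite blocklength were studied in \cite{LK} and \cite{ZXSD}. For mode-dependent loss, Ho and Kahn \cite{HK} used a multi-section model and obtained the outage capacity from simulations and a Gaussian matrix approximation.

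The closest rigorous results outside the Jacobi model concern sums $A+UBU^\dagger$. Belinschi, Guionnet and Huang \cite{BGH} proved a large deviation upper bound, with a matching lower bound at special measures. Narayanan and Sheffield \cite{NS} proved a full LDP for bounded, strongly decreasing spectral profiles, using the hives of Knutson and Tao \cite{KT}. An identity of Klyachko \cite{Kly} turns sums into products, so a qualitative LDP for a fixed number of sections is within reach of these works. However, they give no estimate at finite $N$ and do not allow a growing number of sections. Multiple reflections with time-reversal symmetry are not described by the hive formula at all.

In this paper we address these three points. Theorem \ref{thm:lumped} gives finite-size large deviation bounds with a power-saving error, uniformly over all loss profiles, including those with repeated or vanishing gains. The channel of \cite{KMV} is a special case. As in \cite{NS}, we cut hives along walls of width two and apply the Brunn--Minkowski inequality. The error bound comes from a quantitative smoothing of the mean hive and a comparison of the sizes $2N$ and $N$.

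Theorem \ref{thm:dist} treats many weak segments, with either loss or backscattering, and has an explicit rate function. The form of this energy is known from diffusion models. See Beenakker and Rejaei \cite{BR} and Caselle \cite{Cas} for disordered wires, and Ipsen and Schomerus \cite{IS} for multiplicative Brownian motion. In those models the number of segments is sent to infinity before $N$. We prove that the same energy governs events of probability $e^{-cN^2}$ in the discrete fiber, with no relation between the two limits.

\subsection{Outline}
Section \ref{sec:model} defines the two channel models. Section \ref{sec:exact} recalls the exact eigenvalue law for one coupling. Section \ref{sec:gas} states the theorems and their consequences for outage, and Section \ref{sec:concl} concludes. The proofs are in the appendices.

\section{System Model}\label{sec:model}

The channel is ${\bf y}=H{\bf x}+{\bf z}$, with $N$ modes, Gaussian input, white noise, signal-to-noise ratio $\rho>0$, and $H$ known at the receiver. Let $\hat p$ be the empirical eigenvalue distribution of $H^\dagger H$. The mutual information per mode is
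\begin{equation}
I_N=\frac1N\log\det(1+\rho H^\dagger H)=I[\hat p],\qquad I[p]=\int\log(1+\rho x)\,dp(x).
\end{equation}
Throughout, the $U_j$ are independent Haar matrices in $U(N)$, and $\|\cdot\|$ is the operator norm.

\subsection{Lumped Impairments}
The first model is
\begin{equation}\label{eq:lumped}
H=D_KU_KD_{K-1}\cdots D_1U_1D_0,\qquad \|D_j\|\le1,
\end{equation}
where the $D_j$ are arbitrary deterministic $N\times N$ matrices. We write $\hat\mu_j$ for the empirical eigenvalue distribution of $D_j^\dagger D_j$. The $D_j$ may describe mode-dependent loss, mode filters or, after rescaling $\rho$, unequal input powers.

The channel of \cite{KMV} has $K=1$, with $D_0$ and $D_1$ projections of ranks $N_t$ and $N_r$. If the reflection eigenvalues of its segment are retained, one gets \eqref{eq:lumped} with $K=2$. Note that we normalize by $N$ rather than by $N_t$.

\subsection{Distributed Impairments}
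In the second model the fiber has $K_N$ segments. Segment $j$ is described by a deterministic real diagonal $N\times N$ matrix $G_j$. With $\gamma_j=\|G_j\|$ and $\sigma_j^2=N^{-1}\Tr G_j^2$, we assume that, as $N\to\infty$,
\begin{equation}\label{eq:weak}
\max_j\gamma_j\to0,\qquad \sum_j\gamma_j^2=O(1),\qquad \sum_j\sigma_j^2\to\tau>0.
\end{equation}
This forces $K_N\to\infty$, but at no particular speed. Put
\begin{equation}\label{eq:M}
M=\tilde U_{K_N}e^{\tilde G_{K_N}/2}\cdots\tilde U_1e^{\tilde G_1/2}\tilde U_0,
\end{equation}
where the factors are defined in two cases.

\emph{Case L (loss).} Here $\tilde U=U$, $\tilde G=G$ and $\Tr G_j=0$, so that the mean loss in decibels is compensated. The transmission matrix is $T=M$. We set $\mathsf t(x)=e^x$.

\emph{Case B (backscattering).} Consider a lossless, time-reversal symmetric segment with reflection eigenvalues $\tanh^2(G_j/2)$. Up to couplings, its transfer matrix has diagonal blocks $\cosh(G_j/2)$ and off-diagonal blocks $\sinh(G_j/2)$. A coupling has transfer matrix $\diag(U,\bar U)$. Transfer matrices multiply, which accounts for all multiple reflections \cite{Bee}. A fixed unitary change of basis turns their product into the real symplectic matrix \eqref{eq:M}, with
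\[
\tilde G=\begin{bmatrix}G&0\\0&-G\end{bmatrix},\qquad
\tilde U=\begin{bmatrix}\mathrm{Re}\,U&-\mathrm{Im}\,U\\ \mathrm{Im}\,U&\mathrm{Re}\,U\end{bmatrix}.
\]
The eigenvalues of $MM^\dagger$ are $e^{\pm x_i}$, $1\le i\le N$. The $N\times N$ transmission matrix $T$ is bi-unitarily invariant. The eigenvalues of $T^\dagger T$ are $\mathsf t(x_i)$, where now $\mathsf t(x)=\cosh^{-2}(x/2)$ \cite{Bee}.

In both cases $\hat q$ denotes the empirical eigenvalue distribution of $\log MM^\dagger$. That of $T^\dagger T$ is the image measure $\mathsf t_*\hat q$.

\subsection{Statement of Problem}
We want the large deviations of $\hat p$ and $\hat q$, and the exponent of
\begin{equation}
P_{out}(r)=\Pr(I_N\le r).
\end{equation}
For a probability measure $p$, let $\lambda_p$ be its nonincreasing quantile function on $(0,1)$. We use
\[
d(p,p')=\int_0^1|\lambda_p-\lambda_{p'}|\,dt,\qquad \Sigma(p)=\iint\log|x-y|\,dp(x)\,dp(y).
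\]
The space $\cX$ of probability measures on $[0,1]$ is compact for $d$, and $I$ is $\rho$-Lipschitz on it. All LDPs below have speed $N^2$.

\section{Exact Solution}\label{sec:exact}

Let $\cX_N\subset\cX$ be the set of empirical measures of $N$ points. Given $\mu,\nu\in\cX_N$, let $A,B$ be the diagonal matrices that list their atoms in decreasing order. Let $\Pi_N(\cdot\,|\mu,\nu)$ be the law of the empirical eigenvalue distribution of $A^{1/2}UBU^\dagger A^{1/2}$. By Haar invariance, the partial products in \eqref{eq:lumped} give a Markov chain
\[
\hat p_0=\hat\mu_0,\ \hat p_1,\ \ldots,\ \hat p_K=\hat p,
\]
with transitions $\Pi_N(\cdot\,|\hat\mu_j,\hat p_{j-1})$. If two pairs $(\mu,\nu)$ and $(\mu',\nu')$ use the same $U$, their outputs satisfy
\begin{equation}\label{eq:couple}
d(p,p')\le d(\mu,\mu')+d(\nu,\nu').
\end{equation}

To describe $\Pi_N$, let $e_1=(1,0)$, $e_2=(-1,1)$ and $e_3=(0,-1)$. Write $\nabla_i$ and $\partial_i$ for the difference and the derivative along $e_i$. A \emph{rhombus of type} $k$ is a set $\{v,v+e_i,v+e_j,v+e_i+e_j\}\subset\mathbb Z^2$ with $\{i,j,k\}=\{1,2,3\}$. The \emph{slack} of a function $g$ on this rhombus is $\nabla_i\nabla_jg(v)$. We write $\nabla^2g$ for the collection of slacks.

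Let $\triangle=\{x,y\ge0,\ x+y\le1\}$. A \emph{hive} is a function on $N\triangle\cap\mathbb Z^2$ with $g(0)=0$ and nonnegative slacks. It has boundary $(a,b,c)$ if its successive increments are the entries of $a$ from $(0,0)$ to $(N,0)$, of $b$ from $(N,0)$ to $(0,N)$, and of $c$ from $(0,0)$ to $(0,N)$. Let $V(a,b,c)$ be the volume of this polytope in the interior values, and put $\Delta(x)=\prod_{i<j}(x_i-x_j)$.

Suppose that $A$ and $B$ have eigenvalues $e^a$ and $e^b$, with $a,b$ strictly decreasing. The ordered log-eigenvalues $c$ of $A^{1/2}UBU^\dagger A^{1/2}$ satisfy $\sum c_i=\sum(a_i+b_i)$. Their density in $c_1,\ldots,c_{N-1}$ is
\begin{equation}\label{eq:density}
f(c|a,b)=\Big(\prod_{k<N}k!\Big)\frac{\Delta(e^c)}{\Delta(e^a)\Delta(e^b)}\,V(a,b,c).
\end{equation}
This combines known results \cite{KT,CZ,Kly}. Details for \eqref{eq:couple} and \eqref{eq:density} are in Appendix \ref{app:exact}.

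\section{Coulomb Gas Methodology}\label{sec:gas}

\subsection{Lumped Impairments}
The Vandermonde factors in \eqref{eq:density} give Coulomb energies, and the hive volume adds an entropy. To define it, let $Q_m=\{1,\ldots,m\}^2$ and $s\in(0,\infty)^3$. Consider the functions $u$ supported on $Q_m$ whose slacks of type $k$ are all at least $-s_k$. Let $m^2S_m(s)$ be the logarithm of the volume of this set. Lemma \ref{lem:S} shows that $S(s)=\lim_mS_m(s)$ exists. It plays the role of minus the surface tension of \cite{NS}.

A \emph{profile} is a function $h\in C^3(\triangle)$ such that
\[
\partial_1h\le0,\qquad \partial_2h\le0,\qquad \partial^2h:=(\partial_2\partial_3h,\partial_3\partial_1h,\partial_1\partial_2h)\in(0,\infty)^3 .
\]
Its boundary $\mathrm b(h)=(\mu_h,\nu_h,p_h)\in\cX^3$ consists of the measures with quantile functions
\[
\exp\tfrac{d}{dt}h(t,0),\qquad \exp\tfrac{d}{dt}h(1-t,t),\qquad \exp\tfrac{d}{dt}h(0,t).
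\]
On $\cX^3$ we let $d$ be the sum of the three distances. Define
\begin{align}
\cJ[h]&=\frac34+\frac{\Sigma(\mu_h)+\Sigma(\nu_h)-\Sigma(p_h)}2-\int_\triangle S(\partial^2h),\\
\cF(\mu,\nu,p)&=\lim_{\delta\downarrow0}\ \inf\{\cJ[h]:d(\mathrm b(h),(\mu,\nu,p))<\delta\}.
\end{align}
By construction $\cF$ is lower semicontinuous. Finally, for $0<t<1$, the \emph{geometric interpolation} $p^{(t)}$ of $p,p'\in\cX$ is the measure with quantile function $\lambda_p^{1-t}\lambda_{p'}^t$. The following theorem is proved in Appendix \ref{app:lumped}.

\begin{theorem}[Finite-Size Large Deviations of the Eigenvalue Density]\label{thm:lumped}
Let $K\ge1$, let $\mu_0,\ldots,\mu_K\in\cX$, and put
\begin{equation}
\cE[p]=\cE[p\,|\mu_0,\ldots,\mu_K]=\min\Big\{\sum_{j=1}^K\cF(\mu_j,p_{j-1},p_j):\ p_0=\mu_0,\ p_K=p\Big\}.
\end{equation}
Then
\begin{enumerate}
\item $\cE[p^{(t)}]\le(1-t)\cE[p]+t\cE[p']$.
\item $\cE\ge0$, and its unique zero is the free multiplicative convolution $p_*=\mu_0\boxtimes\cdots\boxtimes\mu_K$.
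\item There is an absolute constant $C$ with the following property. For any $N$ and any channel \eqref{eq:lumped}, put
\[
\epsilon=CKN^{-1/17}+\sum_{j=0}^Kd(\hat\mu_j,\mu_j).
\]
Then, for every Borel set $\mathcal A\subset\cX$ and every $p\in\cX$,
\begin{align}
N^{-2}\log\Pr(\hat p\in\mathcal A)&\le-\inf\{\cE[p']:d(p',\mathcal A)\le\epsilon\}+\epsilon,\label{eq:UB}\\
N^{-2}\log\Pr(d(\hat p,p)\le\epsilon)&\ge-\cE[p]-\epsilon.\label{eq:LB}
\end{align}
\end{enumerate}
\end{theorem}

One may take $\mu_j=\hat\mu_j$, so no limit is needed. If $K$ is fixed and $\hat\mu_j\to\mu_j$, the theorem gives an LDP with rate function $\cE$. For two projections, uniqueness of rate functions identifies $\cE$ with the energy of \cite{KMV,HP2}, up to normalization. The corollaries below are proved in Appendix \ref{app:cor}.

\begin{corollary}\label{cor:lumped}
Fix $K$ and $\rho$, and suppose that $\hat\mu_j\to\mu_j$. Put
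\[
\cE(r)=\min\{\cE[p]:I[p]\le r\},\qquad r_{erg}=I[p_*],\qquad r_{min}=\inf\{I[p]:\cE[p]<\infty\}.
\]
Then the least possible value of $I_N$ tends to $r_{min}$. Locally uniformly in $r>r_{min}$,
\begin{equation}\label{eq:outage}
N^{-2}\log P_{out}(r)=-\cE(r)+O(\epsilon).
\end{equation}
On $(r_{min},r_{erg}]$ the function $\cE(r)$ is strictly decreasing and strictly convex, and the minimizer $p_r$ is unique. For such $r$, conditionally on outage, $\hat p\to p_r$ in probability.
\end{corollary}

\subsection{Distributed Impairments}
For many weak segments, the details of the $G_j$ disappear and only $\tau$ remains. Let $\mathcal Q$ be the set of probability measures on $\mathbb R$ with a finite first moment that are centered (Case L) or symmetric (Case B), with metric $d$. The next theorem is proved in Appendix \ref{app:dist}, without hives.

\begin{theorem}[Large Deviations for a Long Fiber]\label{thm:dist}
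Assume \eqref{eq:weak}, in Case L or Case B, and let
\begin{equation}\label{eq:W}
\cW_\tau[q]=\frac1{2\tau}\int x^2dq-\frac12\iint\log\Big(2|x-y|\sinh\frac{|x-y|}2\Big)dq(x)\,dq(y)+\frac{\log\tau}2+\frac\tau{24}-\frac34 .
\end{equation}
Then
\begin{enumerate}
\item Where it is finite, $\cW_\tau$ is a strictly convex function of $\lambda_q$.
\item $\cW_\tau$ is nonnegative and has a unique zero in $\mathcal Q$.
\item $\hat q$ satisfies the LDP on $\mathcal Q$ with good rate function $\cW_\tau$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:dist}
Assume \eqref{eq:weak}.
\begin{enumerate}
\item In either case let $H=T$. Then, for every $r$,
\[
\lim_{N\to\infty}N^{-2}\log P_{out}(r)=-\inf\Big\{\cW_\tau[q]:q\in\mathcal Q,\ \int\log(1+\rho\,\mathsf t(x))\,dq\le r\Big\}.
\]
The same holds for $\Pr(I_N\ge r)$ with the constraint reversed.
\item In Case B let $H=D_1TD_0$, where $D_0,D_1$ are deterministic contractions with $\hat\mu_j\to\mu_j$. Then $\hat p$ satisfies the LDP with rate function
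\[
\cE_\tau[p]=\min_{q\in\mathcal Q}\big\{\cW_\tau[q]+\cE[p\,|\mu_0,\mathsf t_*q,\mu_1]\big\}.
\]
For all but countably many $r$, $N^{-2}\log P_{out}(r)\to-\inf\{\cE_\tau[p]:I[p]\le r\}$.
\end{enumerate}
\end{corollary}

When $D_0$ and $D_1$ are projections, the second part describes the $N_r\times N_t$ channel of \cite{KMV} with backscattering restored along the whole fiber.

\section{Conclusion}\label{sec:concl}

The large deviation description of the optical MIMO channel does not depend on the Jacobi law. It holds for arbitrary lumped losses, with a uniform finite-size error. It also holds for distributed loss or distributed backscattering, with the explicit energy \eqref{eq:W}.

We have not optimized the power $1/17$, and finer expansions are available in the Jacobi case \cite{BG}. The entropy $S$ is given here as a limit with an error bound, not in closed form. Our results do not cover a fiber in which distributed loss and multiple reflections act together.

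\appendices

\section{Details for the Exact Solution}\label{app:exact}

By Lidskii's inequality, the $\ell^1$ distance between two ordered Hermitian spectra is at most the trace norm of the difference of the matrices. This bounds the effect of changing $B$. The matrix $B^{1/2}U^\dagger AUB^{1/2}$ has the same spectrum, which bounds the effect of changing $A$. This proves \eqref{eq:couple}.

The spectrum of $\diag(a)+U\diag(b)U^\dagger$ has the density \eqref{eq:density} with $\Delta(x)$ in place of each $\Delta(e^x)$; see \cite{KT,CZ} and \cite[Eq.~(2.6)]{NS}. Under that law the function
\[
\psi_z(c)=\E\exp\Tr\big(\diag(z)U\diag(c)U^\dagger\big)
\]
has mean $\psi_z(a)\psi_z(b)$. For a partition $\pi$ and $z_i=\pi_i+N-i$, the Harish-Chandra formula identifies $\psi_z(c)\Delta(c)/\Delta(e^c)$ with the normalized Schur polynomial $s_\pi(e^c)/s_\pi(1^N)$.

Hence $s_\pi(e^c)$ has integral $s_\pi(e^a)s_\pi(e^b)/s_\pi(1^N)$ against \eqref{eq:density}. This is also $\E s_\pi(AUBU^\dagger)$. Symmetric polynomials determine a compactly supported law of ordered spectra, so \eqref{eq:density} follows. The principle behind this argument is Klyachko's \cite{Kly}.

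We record three elementary facts.
\begin{itemize}
\item[(H1)] Since $e_1+e_2+e_3=0$, minus a second difference along $e_i$ is a sum of two slacks. Likewise $-\partial_i^2h$ is a sum of two entries of $\partial^2h$.
\item[(H2)] In a hive, $\nabla_1g$ increases along $e_2$ and $e_3$. Moving to the first side in the directions $e_3$ and $-e_2$ gives $a_N\le\nabla_1g\le a_1$. Similarly $b_N\le\nabla_2g\le b_1$.
\item[(H3)] The piecewise linear extension of a hive is $\sum_vw(y-v)g(v)$, where the hat function $w\ge0$ satisfies $\sum_vw(y-v)=\int w=1$. For $i\ne j$ it has $\partial_i\partial_jg\ge0$ as a distribution, because the jumps of $\partial_ig$ along $e_j$ are slacks.
\end{itemize}

\section{Proof of Theorem \ref{thm:lumped}}\label{app:lumped}

All constants in this appendix are absolute.

\subsection{Block Decomposition}
For a finite set of vertices $\mathcal V$, a family of rhombi $\mathcal R$ and a field $s:\mathcal R\to[0,\infty)$, put
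\[
\Phi(s)=\log\vol\{u\in\mathbb R^{\mathcal V}:s+\nabla^2u\ge0\text{ on }\mathcal R\},
\]
where $u$ is extended by zero. The function $\Phi$ is nondecreasing and satisfies $\Phi(ts)=\Phi(s)+|\mathcal V|\log t$. It is concave by the Brunn--Minkowski inequality.

We use two domains. The \emph{square} of side $n$ has $\mathcal V=Q_n$ and all rhombi meeting it. We then write $\Phi_n$, so that $\Phi_n=n^2S_n$ on constant fields. The \emph{triangle} of side $n$ has the interior vertices of $n\triangle$ and all rhombi inside $n\triangle$. There $\Phi(\nabla^2g)$ is the log-volume of the hives with the boundary of $g$.

On the square, $u$ vanishes at two consecutive points at both ends of each row. By (H1), this gives $|u|\le Cn^2\max s$. The polytope also contains the cube $|u|\le\frac14\min s$. Hence
\begin{equation}\label{eq:crude}
|\Phi_n(s)|\le Cn^2\log(nL)\qquad\text{if }n\ge2\text{ and }1/L\le s\le L.
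\end{equation}

\begin{lemma}\label{lem:block}
Let $2\le m\le n\le L$. Let $\Lambda$ be the set of $v\in\mathbb Z^2$ with $v+Q_m\subset Q_n$ (square), or with $v+[-1,m+2]^2\subset n\triangle$ (triangle). Put
\[
\mathcal B(s)=(m+2)^{-2}\sum_{v\in\Lambda}\Phi_m(s(v+\cdot)),\qquad \mathrm{err}=Cn^2\Big(\frac1m+\frac mn\Big)\log L .
\]
If $s\ge1/L$, then $\Phi(s)\ge\mathcal B(s)-\mathrm{err}$. If the polytope has positive volume, lies in $[-L,L]^{\mathcal V}$ and has barycenter $\bar u$, then $\Phi(s)\le\mathcal B(s+\nabla^2\bar u)+\mathrm{err}$.
\end{lemma}

\begin{proof}
Take the blocks $v+Q_m$ with $v\in\Lambda$ in one coset of $(m+2)\mathbb Z^2$. No rhombus meets two of them. The remaining vertices form a set $W$ with $|W|\le Cn^2(1/m+m/n)$. Once $u_W$ is fixed, the fiber of the polytope is a product over the blocks.

For the lower bound, restrict to $|u_W|\le1/(4mL)$. Then $s+\nabla^2u_W\ge(1-1/m)s$, so
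\[
\Phi(s)\ge-|W|\log(2mL)+n^2\log(1-1/m)+\sum_v\Phi_m(s(v+\cdot)).
\]

For the upper bound, let $u$ be uniform on the polytope. Its differential entropy is $\Phi(s)$, and that of $u_W$ is at most $|W|\log2L$. The chain rule gives
\[
\Phi(s)\le|W|\log2L+\sum_v\E\,\Phi_m\big((s+\nabla^2u)(v+\cdot)\big).
\]
By Jensen's inequality we may replace $u$ by $\bar u$. Finally, average both bounds over the $(m+2)^2$ cosets.
\end{proof}

\begin{lemma}\label{lem:S}
The limit $S$ exists. For $m\ge2$ and $s\in[1/L,L]^3$, we have $|S_m(s)-S(s)|\le C\log(mL)/m$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:block} to a square of side $n\in[m^2,m^4]$, with $Cn^2L$ in place of $L$. Here $|\Lambda|=(n-m+1)^2$.

The field $s+\nabla^2\bar u$ is nonnegative. The slacks of $\bar u$ of each type sum to zero over $\mathcal R$, which has at most $(n+4)^2$ rhombi of that type. So the average of the translates of this field over $\Lambda$ is at most $s(n+4)^2/|\Lambda|=s(1+O(1/m))$.

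Concavity, scaling and \eqref{eq:crude} now give $|S_n(s)-S_m(s)|\le C\log(mL)/m$. Summing along $m,m^2,m^4,\ldots$ extends this to all $n\ge m^2$. Thus $S_n(s)$ is a Cauchy sequence, and the bound follows.
\end{proof}

\subsection{Regular Profiles}
From now on $N$ exceeds an absolute constant, and
\[
\eta=N^{-1/16},\qquad m=\lceil1/\eta\rceil .
\]
We write $\tO(x)$ for a quantity bounded in modulus by $Cx\log^CN$. Let $\cH_N$ be the class of profiles such that:
\begin{itemize}
\item all entries of $\partial^2h$ are at least $\eta^2$;
\item the first derivatives are bounded by $\log^2N$;
\item the second and third derivatives are bounded by $\eta^{-12}\log^2N$.
\end{itemize}
These classes increase with $N$ and exhaust the profiles.

Let $h\in\cH_{2N}$, let $N'\in[N/2,N]$ be real, and put $g=N'^2h(\cdot/N')$. Each slack of $g$ is an average of an entry of $\partial^2h$. Across a block these entries vary by a factor $1+\tO(\eta^{-14}m/N)=1+\tO(\eta)$. Monotonicity, scaling and Lemma \ref{lem:S} therefore give
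\begin{equation}\label{eq:local}
m^{-2}\Phi_m(\nabla^2g(y+\cdot))=S(\partial^2h(y/N'))+\tO(\eta)
\end{equation}
for every real $y$ with $y+[-1,m+2]^2\subset N'\triangle$. Likewise, $S(\partial^2h)$ is $O(\log N)$ and varies by $\tO(\eta)$ across a block.

Next put $\Sigma_N(a)=N^{-2}\log\Delta(e^a)$ and $|a|_1=N^{-1}\sum|a_i|$. The function
\[
\log(e^x-e^y)=x+\log(1-e^{y-x})
\]
is concave on $x>y$, and its partial derivatives are bounded in modulus by $1+1/(x-y)$. Suppose that consecutive entries of $a$ differ by at least $\alpha/N$, where $\alpha\le1$. The tangent plane inequality gives, for every decreasing $a'$,
\begin{equation}\label{eq:tangent}
\Sigma_N(a')\le\Sigma_N(a)+C\alpha^{-1}\log N\,|a'-a|_1 .
\end{equation}

Let $a^h,b^h,c^h$ be the boundary increments of $Nh(\cdot/N)$. The empirical measure of $e^{a^h}$ is within $1/N$ of $\mu_h$. For $h\in\cH_{2N}$ we also have
\begin{equation}\label{eq:riemann}
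\Sigma_N(a^h)=\tfrac12\Sigma(\mu_h)+\tO(\eta).
\end{equation}
Indeed, on a cell $(i,j)$ with $j\ge i+2$, the derivative bound shows that the integrand and the summand differ by $\tO(\eta^{-14})/(j-i-1)$. The cells with $j-i\in\{0,1\}$ contribute $\tO(1/N)$ in total. The same statements hold for $b^h$ and $c^h$.

Finally, $\prod_{k<N}k!=\prod_{i<j}(j-i)$ and $\iint_{0<s<t<1}\log(t-s)=-3/4$. Since $V$ is homogeneous of degree $\binom{N-1}2$, formula \eqref{eq:density} becomes
\begin{equation}\label{eq:logf}
N^{-2}\log f(c|a,b)=-\tfrac34+\Sigma_N(c)-\Sigma_N(a)-\Sigma_N(b)+N^{-2}\log V(Na,Nb,Nc)+\tO(1/N).
\end{equation}

\begin{lemma}\label{lem:low}
Let $h\in\cH_{2N}$ and $\mu,\nu\in\cX_N$. The ball about $p_h$ of radius $d(\mu,\mu_h)+d(\nu,\nu_h)+\tO(\eta)$ has $\Pi_N(\cdot\,|\mu,\nu)$-probability at least $\exp(-N^2(\cJ[h]+\tO(\eta)))$.
\end{lemma}

\begin{proof}
By \eqref{eq:couple} it suffices to treat the spectra $e^{a^h}$ and $e^{b^h}$. Change $N^2h(\cdot/N)$ by at most $1/N$ at each of the $N-1$ inner vertices of the third side. The resulting vectors $c$ satisfy $|c_i-c_i^h|\le2N^{-2}$ and fill a set of volume $(2N^{-2})^{N-1}$.

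All slacks change by a factor $1+O(\eta)$. So Lemma \ref{lem:block} and \eqref{eq:local} give
\[
N^{-2}\log V(Na^h,Nb^h,Nc)\ge\int_\triangle S(\partial^2h)-\tO(\eta).
\]
Also $\Sigma_N(c)\ge\Sigma_N(c^h)-\tO(\eta)$ by \eqref{eq:tangent}. Insert these bounds and \eqref{eq:riemann} in \eqref{eq:logf}, and integrate over $c$.
\end{proof}

\begin{lemma}\label{lem:up}
Let $\mu,\nu\in\cX_N$ and $\Pi_N(\mathcal A|\mu,\nu)>0$. There are $h\in\cH_N$ and $p\in\mathcal A$ such that
\[
d(\mathrm b(h),(\mu,\nu,p))=\tO(\eta),\qquad \cJ[h]\le-N^{-2}\log\Pi_N(\mathcal A|\mu,\nu)+\tO(\eta).
\]
\end{lemma}

\begin{proof}
\emph{Separating the eigenvalues.} Let $\lambda_i$ be the atoms of $\mu$ in decreasing order, and put $a_i=\log\max(\lambda_i,\eta)-\eta i/N$. Define $b$ from $\nu$ in the same way. Each atom moves by at most $2\eta$, and $f(\cdot|a,b)$ is supported in a cube of side $\log N$. By \eqref{eq:couple}, there is a vector $c$ such that the empirical measure of $e^c$ is within $4\eta$ of $\mathcal A$ and
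\begin{equation}\label{eq:pick}
f(c|a,b)\ge(\log N)^{-N}\,\Pi_N(\mathcal A|\mu,\nu).
\end{equation}

\emph{Smoothing the mean hive.} Let $\bar g$ be the barycenter of the hives with boundary $(Na,Nb,Nc)$, extended as in (H3). Put $\bar h=N^{-2}\bar g(N\,\cdot)$. By (H2), $\partial_1\bar h$ and $\partial_2\bar h$ lie in $[-\log N,0]$. Fix a smooth probability density $\omega$ with compact support in the interior of $\triangle$. With $\delta=\eta^6$, define
\[
h_0(x)=(1-\delta)^{-2}\int\bar h((1-\delta)x+\delta z)\,\omega(z)\,dz,\qquad h=h_0+\eta^2h_1,
\]
where $h_1(x_1,x_2)=-(x_1^2+x_1x_2+x_2^2+x_2)$ is a profile with $\partial^2h_1=(1,1,1)$. By (H3), $\partial^2h_0\ge0$. The derivatives of $h_0$ of order $k=1,2,3$ are $O(\delta^{1-k}\log N)$. Hence $h\in\cH_N$.

\emph{The volume term.} For $v\in\Lambda$ put $\varphi(v)=m^{-2}\Phi_m(\nabla^2\bar g(v+\cdot)+\eta^2)$. This is $O(\log N)$ by \eqref{eq:crude}. Lemma \ref{lem:block} with $L=N^3$, and monotonicity, give
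\[
N^{-2}\log V(Na,Nb,Nc)\le N^{-2}\sum_{v\in\Lambda}\varphi(v)+\tO(\eta).
\]
Let $N'=(1-\delta)N$, $g=N'^2h(\cdot/N')$ and $\bar w(y)=\int w(y+\delta Nz)\omega(z)\,dz$. Let $\Omega$ be the set of points of $N'\triangle$ at distance at least $10m$ from its boundary. For $y\in\Omega$, (H3) gives the convex combination
\[
\nabla^2g(y+\cdot)=\sum_{v\in\Lambda}\bar w(y-v)\big(\nabla^2\bar g(v+\cdot)+\eta^2\big).
\]
By concavity and \eqref{eq:local},
\[
\sum_{v\in\Lambda}\bar w(y-v)\varphi(v)\le S(\partial^2h(y/N'))+\tO(\eta).
\]
Integrate over $\Omega$. The weight $\int_\Omega\bar w(y-v)\,dy$ lies in $[0,1]$, and it equals $1$ for all but $O(\delta N^2)$ points $v\in\Lambda$. Therefore
\begin{equation}\label{eq:volup}
N^{-2}\log V(Na,Nb,Nc)\le\int_\triangle S(\partial^2h)+\tO(\eta).
\end{equation}

\emph{The boundary terms.} Let $\beta$ be the restriction of $h_0-\bar h$ to one side. It is $\tO(\delta)$ uniformly, and it is a difference of two concave functions with slopes $O(\log N)$. Integration by parts gives $\int\beta'^2=\tO(\delta)$, so $\int|\beta'|=\tO(\eta^3)$. Hence
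\[
|a^h-a|_1+|b^h-b|_1=\tO(\eta^2),\qquad |c^h-c-\eta^2c^{h_1}|_1=\tO(\eta^3).
\]
This proves the assertion about $\mathrm b(h)$.

By \eqref{eq:tangent} with $\alpha=\eta$, we have $\Sigma_N(a^h)\le\Sigma_N(a)+\tO(\eta)$, and likewise for $b$. Adding $\eta^2c^{h_1}$ to $c$ widens all gaps and moves each entry by $O(\eta^2)$. Together with \eqref{eq:tangent} at $c^h$, with $\alpha=\eta^2$, this gives
\[
\Sigma_N(c)\le\Sigma_N(c+\eta^2c^{h_1})+O(\eta^2)\le\Sigma_N(c^h)+\tO(\eta).
\]
Combine these inequalities with \eqref{eq:riemann}, \eqref{eq:logf}, \eqref{eq:pick} and \eqref{eq:volup}.
\end{proof}

\subsection{Removing the Regularity}
Letting $N\to\infty$ in Lemma \ref{lem:low} shows that $\cJ\ge0$, so $\cF\ge0$.

Given $h\in\cH_{2N}$, choose $\mu,\nu\in\cX_N$ within $1/N$ of $\mu_h,\nu_h$. Apply Lemma \ref{lem:low}, and then Lemma \ref{lem:up} to the resulting ball. We get $h'\in\cH_N$ with
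\[
d(\mathrm b(h'),\mathrm b(h))=\tO(\eta),\qquad \cJ[h']\le\cJ[h]+\tO(\eta).
\]
An arbitrary profile lies in $\cH_{2^kN}$ for some $k$, and we can repeat this step from $2^kN$ down to $N$. The errors sum to at most
\[
C\sum_{i\ge0}(2^iN)^{-1/16}\log^C(2^iN)=\tO(\eta).
\]
So Lemma \ref{lem:low} holds for \emph{every} profile, with a uniform error. We obtain three statements.
\begin{itemize}
\item[(a)] For $\mu,\nu\in\cX_N$ and any $(\mu',\nu',p')\in\cX^3$, the ball about $p'$ of radius $d(\mu,\mu')+d(\nu,\nu')+\tO(\eta)$ has $\Pi_N(\cdot\,|\mu,\nu)$-probability at least $\exp(-N^2(\cF(\mu',\nu',p')+\tO(\eta)))$.
\item[(b)] If $\Pi_N(\mathcal A|\mu,\nu)>0$, some triple within $\tO(\eta)$ of $\{(\mu,\nu)\}\times\mathcal A$ has $\cF\le-N^{-2}\log\Pi_N(\mathcal A|\mu,\nu)+\tO(\eta)$.
\item[(c)] For any $(\mu',\nu',p')\in\cX^3$ and $\mu,\nu\in\cX$, there is $p$ with $d(p,p')\le d(\mu,\mu')+d(\nu,\nu')$ and $\cF(\mu,\nu,p)\le\cF(\mu',\nu',p')$.
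\end{itemize}
Statement (a) follows from the definition of $\cF$. Statement (b) follows from Lemma \ref{lem:up} and $\cF(\mathrm b(h))\le\cJ[h]$. For (c), approximate $\mu,\nu$ in $\cX_N$, apply (a) and then (b), and let $N\to\infty$, using compactness and lower semicontinuity.

\subsection{Exponential Bounds}
For \eqref{eq:LB}, take a minimizing chain $p_0,\ldots,p_K$ and apply (a) at each step of the Markov chain. The radii and the exponents add.

For \eqref{eq:UB}, partition $\cX_N$ by rounding all atoms down to multiples of $1/N$. There are at most $4^N$ cells, each of diameter at most $1/N$. Suppose that $\Pr(\hat p\in\mathcal A)>0$. Then some sequence of cells $C_1,\ldots,C_K$, with $C_K$ meeting $\mathcal A$, is followed with probability at least $4^{-KN}\Pr(\hat p\in\mathcal A)$. Put $C_0=\{\hat\mu_0\}$. By the Markov property, that probability is at most $\prod_j\Pi_N(C_j|\hat\mu_j,\nu_j)$ for some $\nu_j\in C_{j-1}$.

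Starting from $p_0=\mu_0$, statements (b) and (c) give successively $p_1,\ldots,p_K$ with
\begin{align*}
d(p_j,C_j)&\le d(p_{j-1},C_{j-1})+d(\mu_j,\hat\mu_j)+\tO(\eta),\\
\cF(\mu_j,p_{j-1},p_j)&\le-N^{-2}\log\Pi_N(C_j|\hat\mu_j,\nu_j)+\tO(\eta).
\end{align*}
Summing proves \eqref{eq:UB}, since $\tO(\eta)\le CN^{-1/17}$.

Taking $\mathcal A=\cX$, $\hat\mu_j\to\mu_j$ and $N\to\infty$ shows that $\min\cE=0$. For bounded $N$, both bounds become trivial once $C$ is so large that $\epsilon\ge1$.

\subsection{Convexity}
Choose $\hat\mu_j\to\mu_j$ with distinct positive atoms $e^{a^j}$. Let $c^j$ be the log-eigenvalues after step $j$, with $c^0=a^0$. In the product of the densities \eqref{eq:density}, the intermediate Vandermonde factors cancel. The joint density is thus proportional to
\[
\Delta(e^{c^K})\prod_{j=1}^KV(a^j,c^{j-1},c^j).
\]
This is log-concave, since $V$ is log-concave by the Brunn--Minkowski inequality. By Pr\'ekopa's theorem \cite{Pre}, for open sets $O,O'$,
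\[
\Pr(c^K\in(1-t)O+tO')\ge\Pr(c^K\in O)^{1-t}\Pr(c^K\in O')^t .
\]
Let $O,O'$ be the sets of ordered vectors that correspond to small balls about $p,p'$. The map $(p,p')\mapsto p^{(t)}$ is continuous, so the event on the left forces $\hat p$ into a small ball about $p^{(t)}$. Apply the LDP and shrink the balls.

\subsection{Uniqueness}
Haar measure on $U(N)$ satisfies a logarithmic Sobolev inequality with constant $C/N$ in the Hilbert--Schmidt metric \cite{MM}. The function $d(\hat p,p_*)$ is $2\sqrt{K/N}$-Lipschitz in $(U_1,\ldots,U_K)$. When $\hat\mu_j\to\mu_j$, its mean tends to zero by asymptotic freeness \cite{Voi}. Gaussian concentration and \eqref{eq:LB} give $\cE[p]\ge d(p,p_*)^2/(CK)$. Since $\min\cE=0$, the proof is complete.

\section{Proof of Theorem \ref{thm:dist}}\label{app:dist}

We start the fiber from a slightly random initial condition and trap its density between two explicit functions. Exponential test functions of this kind are used for Dyson's Brownian motion in \cite{GZ}. Dividing by the square root of the Jacobian is a classical device on symmetric spaces \cite{Hel}.

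\subsection{Setting}
Let $n=N$ in Case L and $n=2N$ in Case B. Put $\tr=n^{-1}\Tr$ and $\|X\|_2^2=\tr X^\dagger X$. Let $\mathcal S$ be the set of positive definite matrices in Case L, and of positive definite real symplectic matrices in Case B. For $P\in\mathcal S$, let $q=q(P)$ be the empirical eigenvalue distribution of $\log P$. Define
\[
\kappa(x)=\log\frac{\sinh(x/2)}{x/2},\qquad J(q)=\iint\kappa(x-y)\,dq(x)\,dq(y).
\]
Then $|\kappa'|\le\frac12$, so $J$ is Lipschitz for $d$. All derivatives of $\kappa$ of order at least two are bounded and integrable. For $v>0$,
\begin{equation}\label{eq:W2}
\cW_v[q]=\int\frac{x^2}{2v}\,dq-\Sigma(q)-\frac{J(q)}2+\frac{\log v}2+\frac v{24}-\frac34 .
\end{equation}

The space $\mathcal S$ carries a measure $dP$ invariant under $P\mapsto gPg^\dagger$, for $g$ invertible in Case L and symplectic in Case B. By the polar integration formula \cite[Ch.~I, \S5]{Hel}, we may normalize it so that its radial part is
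\begin{equation}\label{eq:radial}
e^{N^2J(q)}\,d^\flat x\quad\text{(Case L)},\qquad e^{N^2J(q)+\frac12\sum_i\kappa(2x_i)}\,d^\flat x\quad\text{(Case B)}.
\end{equation}
Here $d^\flat x=\Delta(x)^2dx$ on $\mathbb R^N$ in Case L, and $d^\flat x=|\Delta(x^2)|\prod_ix_i\,dx$ on $\mathbb R_+^N$ in Case B. The extra sum lies between $0$ and $N\int|x|\,dq$.

In Case L we add to each $G_j$ an independent centered Gaussian scalar $\xi_j$ of variance $\sigma_j^2/N^2$. We prove the LDP for this modified fiber on the space of all measures with a finite first moment. Centering recovers the original $\hat q$, and among the translates of a measure the centered one minimizes $\cW_\tau$. So the contraction principle gives the stated result. In Case B we put $\xi_j=0$.

\subsection{One Segment}
Write $\phi[x,y]=(\phi(x)-\phi(y))/(x-y)$, with $\phi[x,x]=\phi'(x)$. Let $G,\gamma,\sigma,\xi$ refer to one segment, and put $X=\tilde U\tilde G\tilde U^\dagger$.

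\begin{lemma}\label{lem:step}
Let $\Psi\in C^3(\mathbb R)$ be even, with $\Psi',\Psi'',\Psi'''$ bounded, and put $F(P)=\int\Psi\,dq+J(q)/2$. For small $\gamma$, uniformly in $N\ge2$ and $P\in\mathcal S$,
\begin{align*}
&N^{-2}\log\E\exp\big(-N^2[F(e^\xi P^{1/2}e^XP^{1/2})-F(P)]\big)\\
&\qquad=\frac{\sigma^2}2\Big(\int\Psi'^2dq-\iint\Psi'[x,y]\,dq\,dq-\frac1{12}\Big)+O(\gamma^{5/2}+\gamma^2/N).
\end{align*}
The constants depend only on the three derivative bounds.
\end{lemma}

\begin{proof}
\emph{Taylor expansion.} Put
\[
\chi(x)=\int\kappa'(x-y)\,dq(y),\qquad\phi=\Psi'+\chi,
\]
\begin{equation}\label{eq:k}
k(x,y)=\frac{\phi(x)-\phi(y)}{2\tanh((x-y)/2)}=\phi[x,y]+(\phi(x)-\phi(y))\kappa'(x-y).
\end{equation}
The kernel $k$ is bounded and Lipschitz, uniformly in $q$. Let $P_t=P^{1/2}e^{tX}P^{1/2}$, $Y_t=\log P_t$ and $Y=Y_0$. Assume first that $Y$ has simple eigenvalues $y_a$. In its eigenbasis, perturbation theory gives, at $t=0$,
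\begin{equation}\label{eq:pert}
\dot y_a=X_{aa},\qquad \ddot y_a=\sum_{b\ne a}|X_{ab}|^2\coth\frac{y_a-y_b}2 .
\end{equation}
The first derivative of $F(P_t)$ is therefore $Z_1=\tr(\phi(Y)X)$. The second is
\begin{equation}\label{eq:second}
2Z_2=\frac1n\sum_{a,b}k(y_a,y_b)|X_{ab}|^2-\int\varrho(s)\,|\tr(e^{isY}X)|^2ds .
\end{equation}
Here $\kappa''(x)=\int\varrho(s)e^{isx}ds$, and $\varrho$ is bounded and rapidly decreasing.

Let $P^{1/2}e^{tX/2}=P_t^{1/2}W_t$ be the polar decomposition, and put $X_t=W_tXW_t^\dagger$. Then $P_{t+s}=P_t^{1/2}e^{sX_t}P_t^{1/2}$. So the same formulas hold at time $t$, with $Y_t$, $X_t$ and the kernel built from $q(P_t)$, apart from finitely many eigenvalue crossings. We bound the change in these three objects for $0\le t\le1$.
\begin{itemize}
\item Since $e^{-\gamma}P\le P_t\le e^\gamma P$, operator monotonicity of the logarithm gives $\|Y_t-Y\|\le\gamma$.
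\item Hence $d(q(P_t),q)\le\gamma$, and the kernel changes by $O(\gamma)$ uniformly.
\item Differentiate the polar decomposition in an eigenbasis of $P_t^{1/2}$, with eigenvalues $s_a$. This gives $(\dot W_tW_t^\dagger)_{ab}=\frac{s_a-s_b}{2(s_a+s_b)}(X_t)_{ab}$. Thus $\|\dot W_t\|_2\le\gamma/2$ and $\|X_t-X\|_2\le\gamma^2$.
\end{itemize}

The integral in \eqref{eq:second} therefore changes by $O(\gamma^3)$. The sum equals $\langle X,k(\mathcal N)X\rangle$, where $\mathcal N$ is the normal operator $X\mapsto YX+iXY$ on matrices. By \cite{APPS}, a function $k$ on the plane with H\"older seminorm $[k]_{1/2}$ satisfies
\[
\|k(\mathcal N)-k(\mathcal N')\|\le C[k]_{1/2}\|\mathcal N-\mathcal N'\|^{1/2}
\]
for all normal operators $\mathcal N,\mathcal N'$. So the sum changes by $O(\gamma^{5/2})$. We conclude that
\begin{equation}\label{eq:taylor}
F(P_1)-F(P)=Z_1+Z_2+O(\gamma^{5/2}).
\end{equation}
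By continuity this holds for every $P$.

\emph{Averaging over $U$.} Give $U(N)$ the normalized Hilbert--Schmidt metric. The logarithmic Sobolev constant is then $C/N^2$ \cite{MM}. The function $Z_1$ is $C\gamma$-Lipschitz. Both $Z_2$ and $|\nabla Z_1|^2$ are quadratic forms in $X$ bounded by $C\|X\|_2^2$, so they are $C\gamma^2$-Lipschitz.

For $t\in[0,1]$, let $\E_t$ refer to Haar measure tilted by $e^{-tN^2(Z_1+Z_2)}$. By the logarithmic Sobolev inequality, its relative entropy is at most $CN^2\gamma^2$. The entropy inequality and Gaussian concentration give $|\E_tZ-\E Z|\le C\gamma\,\mathrm{Lip}(Z)$ for every Lipschitz $Z$.

The matrix $X$ lies in a nontrivial irreducible real representation of $U(N)$. In Case L this is the space of traceless Hermitian matrices, of dimension $N^2-1$. In Case B it is the space of matrices $\left[\begin{smallmatrix}A&B\\B&-A\end{smallmatrix}\right]$ with $A,B$ real symmetric, of dimension $N(N+1)$. There the action is $A+iB\mapsto U(A+iB)U^T$.

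Hence $Z_1$ is an eigenfunction of the Laplacian, with eigenvalue $-\ell$. The Poincar\'e inequality gives $\ell\ge N^2/C$. Integration by parts yields
\[
\E_tZ_1=-\frac{tN^2}\ell\,\E_t\langle\nabla Z_1,\nabla Z_1+\nabla Z_2\rangle=-tN^2\,\E Z_1^2+O(\gamma^3),
\]
where we used $\E|\nabla Z_1|^2=\ell\,\E Z_1^2$. Integrating in $t$,
\begin{equation}\label{eq:mgf}
N^{-2}\log\E e^{-N^2(Z_1+Z_2)}=\tfrac12N^2\,\E Z_1^2-\E Z_2+O(\gamma^3).
\end{equation}

By irreducibility, the covariance of $X$ on the representation space is scalar, and $\|X\|_2^2=\sigma^2$. In Case B the function $\phi$ is odd, so $\phi(Y)$ belongs to that space. In both cases it follows that
\[
N^2\,\E Z_1^2=\sigma^2\Big(\int\phi^2dq-\Big(\int\phi\,dq\Big)^2\Big)+O(\gamma^2/N).
\]
We may diagonalize $Y$ by a matrix $\tilde U$. Then $\E|X_{ab}|^2=(1+O(1/N))\sigma^2/n$, except for $O(N)$ pairs where it is $O(\sigma^2/n)$. Also $\E|\tr(e^{isY}X)|^2=O(\sigma^2/N^2)$. Thus
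\[
2\,\E Z_2=\sigma^2\iint k\,dq\,dq+O(\gamma^2/N).
\]

\emph{Averaging over $\xi$.} In Case B, $\int\phi\,dq=0$. In Case L, $J$ is translation invariant and $\int\chi\,dq=0$. Hence $F(e^\xi P_1)-F(P_1)=\alpha\xi+O(\xi^2)$, where $\alpha=\int\phi\,dq+O(\gamma)$ does not depend on $\xi$. For fixed $U$, the Gaussian integral contributes
\[
\frac{\sigma^2}2\Big(\int\phi\,dq\Big)^2+O(\gamma^3+\gamma^2/N^2).
\]
With \eqref{eq:taylor} and \eqref{eq:mgf}, the main term in both cases is $\frac{\sigma^2}2(\int\phi^2dq-\iint k\,dq\,dq)$.

\emph{The constant.} By \eqref{eq:k}, and with all integrals taken against $q$,
\[
\int\phi^2-\iint k=\int\Psi'^2-\iint\Psi'[x,y]-\Big(\int\chi^2+\iint\chi[x,y]\Big).
\]
The last bracket is a triple integral of a continuous function. Put $c(x)=\frac12\coth\frac x2=\kappa'(x)+1/x$. At distinct points, the integrand has the same symmetrization as
\[
c(x-y)c(x-z)-\frac1{(x-y)(x-z)} .
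\]
The cyclic sums of these two terms are $1/4$ and $0$. So the bracket equals $1/12$.
\end{proof}

\subsection{Trapping the Density}
Fix $v_0\in(0,1)$ and a large $L$. For $v\ge v_0$ define
\[
\Psi_v(x)=\sup_{|y|<L+1}\Big(xy-\frac v2y^2-\zeta(y)\Big),\qquad \zeta(y)=-\log\big(1-(|y|-L)_+^4\big).
\]
Then $\Psi_v'$ is the inverse function of $y\mapsto vy+\zeta'(y)$. We have $|\Psi_v'|<L+1$, $\Psi_v''=1/(v+\zeta'')$ and $\Psi_v'''=-\zeta'''/(v+\zeta'')^3$. These are bounded uniformly in $v\ge v_0$. Moreover $\partial_v\Psi_v=-\frac12\Psi_v'^2$, and $\partial_v^2\Psi_v$ is bounded. As $L\uparrow\infty$, the nonnegative function $\Psi_v$ increases to $x^2/2v$.

The divided difference $\Psi_v'[x,y]$ lies in $[0,1/v]$. It equals $1/v$ if $|\Psi_v'|\le L$ at both points. By Markov's inequality,
\begin{equation}\label{eq:defect}
0\le\frac1v-\iint\Psi_v'[x,y]\,dq\,dq\le\frac2{v_0L^2}\int\Psi_v'^2dq .
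\end{equation}
For $0<\theta\le1$ put
\[
u_{v,\theta}(P)=\exp\Big(-N^2\Big[\theta\int\Psi_v\,dq+\frac\theta2\log v+\frac{J(q)}2+\frac v{24}\Big]\Big).
\]

Suppose that a random element of $\mathcal S$ has a density $u$, with respect to $dP$, that depends only on the spectrum. Apply to it the map $P\mapsto gPg^\dagger$ with $g=\tilde Ue^{(\tilde G+\xi)/2}$. By invariance of $dP$, the new density is
\[
\mathcal Tu(P)=\E\,u(g^{-1}P(g^\dagger)^{-1})=\E\,u(e^{-\xi}P^{1/2}e^{-X}P^{1/2}),
\]
which again depends only on the spectrum. Apply Lemma \ref{lem:step} to $-G$ and $\theta\Psi_v$, and expand in $v$. This gives
\[
\frac1{N^2}\log\frac{\mathcal Tu_{v,\theta}}{u_{v+\sigma^2,\theta}}
=\frac{\theta\sigma^2}2\Big(\frac1v-\iint\Psi_v'[x,y]\,dq\,dq-(1-\theta)\int\Psi_v'^2dq\Big)+O(\gamma^{5/2}+\gamma^2/N).
\]
By \eqref{eq:defect}, the main term is nonnegative for $\theta=1$. It is nonpositive for $\theta=\theta_L:=1-2/(v_0L^2)$. By \eqref{eq:weak}, the errors sum to $o(1)$ over all segments, for fixed $v_0$ and $L$.

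Let $P_{in}$ be independent of $M$, with density $u_{v_0,1}/\mathcal Z$, and let $u$ be the density of $MP_{in}M^\dagger$. Note that $u_{v_0,1}\le v_0^{-(1-\theta_L)N^2/2}u_{v_0,\theta_L}$. Since $\mathcal T$ preserves order, iteration gives, uniformly on $\mathcal S$,
\begin{equation}\label{eq:trap}
e^{-o(N^2)}\,u_{v_0+\tau,1}\le\mathcal Zu\le e^{o(N^2)}\,v_0^{-(1-\theta_L)N^2/2}\,u_{v_0+\tau,\theta_L}.
\end{equation}

\subsection{Exponential Asymptote}
We use the classical Coulomb gas theorem \cite{BAG}, \cite[Theorems 5.4.3 and 5.5.1]{HP} in the following form. Let $\mathcal C$ be bounded and weakly continuous, and let $\psi$ be continuous and even, with $\psi(x)/\log|x|\to\infty$. Then
\begin{equation}\label{eq:classical}
N^{-2}\log\int e^{-N^2(\mathcal C(q)+\int\psi\,dq)}\,d^\flat x\to-\inf_q\Big\{\mathcal C(q)+\int\psi\,dq-\Sigma(q)\Big\}.
\end{equation}
The functional on the right has weakly compact sublevel sets. In Case B the theorem is applied to the variables $x_i^2$, and the infimum is over symmetric $q$.

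Write $\Lim$ for a limit in which first $N\to\infty$, through either the upper or the lower limit, and then $L\to\infty$. We claim that, for every $d$-Lipschitz $\Gamma$ and for $\theta\in\{1,\theta_L\}$,
\begin{equation}\label{eq:laplace}
\Lim N^{-2}\log\int e^{-N^2\Gamma(q)}u_{v,\theta}\,dP=-\inf(\Gamma+\cW_v)-\tfrac34 .
\end{equation}

To prove this, let $A$ be the Lipschitz constant of $\mathcal C=\Gamma-J/2$. Let $q^R$ be the image of $q$ under clipping to $[-R,R]$. Then $\mathcal C(q^R)$ is bounded and weakly continuous, and
\[
|\mathcal C(q)-\mathcal C(q^R)|\le A\int(|x|-R)_+\,dq .
\]
By \eqref{eq:radial}, we obtain upper and lower bounds from \eqref{eq:classical} with $\psi=\theta\Psi_v\mp(A+1)(|x|-R)_+$. These potentials grow linearly once $L$ is large.

As $L\uparrow\infty$ the functionals increase and have compact sublevel sets, so their infima converge to the infima of the limits. Since $(|x|-R)_+\le x^2/R$, both limiting infima lie between the values of
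\[
\inf_q\Big\{\mathcal C(q)+\alpha\int x^2dq-\Sigma(q)\Big\}\qquad\text{at}\qquad\alpha=\frac1{2v}\pm\frac{2A+1}R .
\]
This is a finite concave function of $\alpha>0$, hence continuous. Letting $R\to\infty$ and using \eqref{eq:W2} proves \eqref{eq:laplace}. The same argument shows that $\inf(\Gamma+\cW_v)$ is continuous in $v$.

From \eqref{eq:trap} and \eqref{eq:laplace},
\begin{equation}\label{eq:smoothed}
\Lim N^{-2}\log\E e^{-N^2\Gamma(q(MP_{in}M^\dagger))}=-\inf(\Gamma+\cW_{v_0+\tau})+\inf\cW_{v_0}.
\end{equation}
It remains to remove $P_{in}$. Integrating the first formula of \eqref{eq:pert} along the path $MP_{in}^tM^\dagger$ gives
\[
d\big(q(MP_{in}M^\dagger),\hat q\big)\le\tr|\log P_{in}| .
\]
Let $b$ be the Lipschitz constant of $\Gamma$. By independence, the ratio of the expectation in \eqref{eq:smoothed} to $\E e^{-N^2\Gamma(\hat q)}$ lies between the two numbers $\E e^{\mp bN^2\tr|\log P_{in}|}$. By \eqref{eq:laplace}, their exponents are
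\[
\inf\cW_{v_0}-\inf\Big(\cW_{v_0}\pm b\int|x|\,dq\Big).
\]
Substitute $x=\sqrt{v_0}\,y$. Each functional here becomes $\frac12\int y^2-\Sigma-\frac34$, up to $O(\sqrt{v_0})(1+\int y^2)$. The unperturbed functional has minimum $0$, at the semicircle law \cite{BAG}. So all these infima tend to $0$ with $v_0$. Letting $v_0\to0$ in \eqref{eq:smoothed} gives
\begin{equation}\label{eq:final}
\lim_{N\to\infty}N^{-2}\log\E e^{-N^2\Gamma(\hat q)}=-\inf(\Gamma+\cW_\tau).
\end{equation}

Taking $\Gamma=0$ shows that $\inf\cW_\tau=0$. By \eqref{eq:W2}, $\cW_\tau$ is lower semicontinuous and its sublevel sets have bounded second moments. They are therefore compact for $d$. For such a function, the limit \eqref{eq:final} for all bounded Lipschitz $\Gamma$ implies the LDP \cite[Theorem 1.2.3 and Corollary 1.2.5]{DE}.

\subsection{Convexity and Uniqueness}
The function $-\log(2x\sinh(x/2))$ is convex for $x>0$, and $x^2$ is strictly convex. Writing \eqref{eq:W} in terms of $\lambda_q$ gives strict convexity. The infimum $0$ is attained by compactness, and strict convexity makes the minimizer unique.

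\section{Proofs of Corollaries \ref{cor:lumped} and \ref{cor:dist}}\label{app:cor}

\subsection{Corollary \ref{cor:lumped}}
Since $I$ is $\rho$-Lipschitz, Theorem \ref{thm:lumped} gives
\[
-\cE(r-\rho\epsilon)-\epsilon\le N^{-2}\log P_{out}(r)\le-\cE(r+\rho\epsilon)+\epsilon .
\]
So for large $N$, $P_{out}(r)$ is positive if $r>r_{min}$ and zero if $r<r_{min}$. Haar measure has full support and $I_N$ is continuous in the $U_j$. Hence the least value of $I_N$ tends to $r_{min}$.

By H\"older's inequality, $1+\rho x^{1-t}y^t\le(1+\rho x)^{1-t}(1+\rho y)^t$, with equality only if $x=y$. Thus $I[p^{(t)}]<(1-t)I[p]+tI[p']$ when $p\ne p'$. With part 1 of the theorem, this shows that $\cE(r)$ is convex. It is therefore locally Lipschitz on $(r_{min},\infty)$, which proves \eqref{eq:outage}. It is positive below $r_{erg}$ and zero at $r_{erg}$, so it is strictly decreasing on $(r_{min},r_{erg}]$.

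Suppose that $p\ne p'$ are minimizers for rates $r,r'$ in this interval. Then $I[p^{(1/2)}]<(r+r')/2$, and strict decrease gives
\[
\cE\Big(\frac{r+r'}2\Big)<\cE[p^{(1/2)}]\le\frac{\cE(r)+\cE(r')}2 .
\]
For $r=r'$ this is a contradiction, so the minimizer is unique. For $r\ne r'$ the minimizers have different energies and are distinct, so we get strict convexity.

Finally, on the compact set $\{I[p]\le r,\ d(p,p_r)\ge\delta\}$ the minimum of $\cE$ exceeds $\cE(r)$. Its conditional probability therefore tends to zero.

\subsection{Corollary \ref{cor:dist}}
In part 1, the mutual information is a $d$-Lipschitz function of $\hat q$. Let $q$ have finite energy, and dilate it by a factor $s>0$. The energy is continuous in $s$. The mutual information is strictly decreasing in $s$ in Case B. In Case L it is strictly increasing, because it is strictly convex in $s$ with zero derivative at $s=0$. So strict and non-strict constraints give the same infimum, for either tail, and the two LDP bounds agree.

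In part 2, $T$ is a bi-unitarily invariant contraction. Given $\hat q$, the channel therefore has the form \eqref{eq:lumped} with $K=2$ and middle measure $\mathsf t_*\hat q$. By contraction, $\mathsf t_*\hat q$ satisfies an LDP on $\cX$.

For the lower bound, restrict $\hat q$ to a small ball about a given $q$ and apply \eqref{eq:LB}. For the upper bound, cover $\cX$ by finitely many closed balls of radius $\delta$. In each ball choose a minimizer of the rate function of $\mathsf t_*\hat q$, and apply \eqref{eq:UB} with that minimizer as the middle measure. For closed $\mathcal A$ this gives
\[
\limsup_{N\to\infty}N^{-2}\log\Pr(\hat p\in\mathcal A)\le-\inf\{\cE_\tau[p]:d(p,\mathcal A)\le3\delta\}+3\delta .
\]
The function $\cE_\tau$ is lower semicontinuous by compactness, so we may let $\delta\to0$.

The two resulting bounds on $P_{out}(r)$ agree wherever the monotone function $r\mapsto\inf\{\cE_\tau[p]:I[p]\le r\}$ is continuous. This excludes at most countably many $r$.

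\end{document}
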